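# A Dichotomy for Allocation-Invariant Generalized Linear Regression

Claude

*Autonomous unpublished manuscript*

Linear regression can be based on any convex measure of error. The question is raised of when its coefficients reflect only the conditional distributions of the response, and not the way the regressors were sampled. A complete answer is given for a binary regressor, among the measures that are finite on bounded random variables, law invariant, and continuous under bounded convergence. Neither smoothness nor homogeneity is assumed. The slope is independent of the group proportions if and only if the associated deviation measure is an increasing function of either a minimized expected loss or an expected loss of the difference of two independent copies. For every other measure in the class, there is a finite data set on which entering one group twice reverses the sign of the slope. It follows that a regression in this class tracks its conditional statistic in all models only if it coincides with an expected-loss regression, which is a converse to the regression theorem of the risk quadrangle. Among the coherent, averse risk measures in the class, only mean-CVaR and mean-Gini escape sign reversal.

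*Key words*: linear regression; error measures; deviation measures; risk quadrangle; statistic tracking; quantile regression; rank regression; conditional value-at-risk; factor models

*MSC2020 subject classification*: Primary: 62J05, 91G70; secondary: 90C25, 51A50

**1. Introduction.** When a random variable $Y$ is approximated by an expression

$$c_0+c_1X_1+\cdots+c_nX_n,$$

the coefficients are usually read as statements about how $Y$ responds to the $X_j$. Least squares supports that reading through conditional means, and quantile regression (Koenker and Bassett [16]) supports it through conditional quantiles. Rockafellar et al. [22] placed both in a much larger scheme, in which the residual is assessed by a general *measure of error* $\mathcal E$. The slopes then minimize a *measure of deviation* $\mathcal D$, and the intercept is fixed by a *statistic* $\mathcal S$. They proposed tuning $\mathcal E$ to the risk measure of the application. The scheme has since grown into the risk quadrangle of Rockafellar and Uryasev [19]; see Grechuk et al. [10] for its present state.

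What do the coefficients of such a regression mean? The simplest test is a single regressor with values 0 and 1, which divides the population into two groups. Every function of this regressor is affine, so linearity is no restriction. The slope should express a comparison between the distributions of $Y$ in the two groups, and it should not change when one group is sampled more heavily. We call this property *allocation invariance*. It is the two-group case of the insensitivity to the regressor distribution that Buja et al. [3] take as the definition of a well-specified regression.

Two positive results are known. Regression tracks the conditional statistic when $\mathcal E$ is an expected loss (Rockafellar and Uryasev [19]), and it does so for general $\mathcal E$ when the noise is independent of the regressors (Rockafellar and Royset [18]). On the negative side, Li et al. [17] show by an example that the superquantile regression of Rockafellar et al. [20] can miss the conditional superquantile. The theory of elicitability determines which statistics minimize expected losses, and which losses are suitable for them (Gneiting [9], Ziegel [24], Dimitriadis et al. [5]). But it takes the expected-loss form as given, whereas the purpose of general error measures is to go beyond that form.

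We determine here all the allocation-invariant regressions, assuming that $\mathcal D$ is finite and convex on bounded random variables, law invariant, and continuous under bounded convergence. Up to an increasing transformation, $\mathcal D(Z)$ must be

$$\min_C E\,\ell(Z-C)\qquad\text{or}\qquad E\,\ell(Z-Z'),$$

where $\ell$ is a convex loss and $Z'$ is an independent copy of $Z$. The first family is M-estimation (Huber [14]). The second is pairwise-difference estimation (Honoré and Powell [12]), which includes Wilcoxon rank regression (Jaeckel [15]). Outside these families, doubling the weight of one group can turn a positive slope into a negative one, or the reverse. Only the first family has slopes that are differences of conditional statistics.

The reason for there being two families is geometric. Call two distributions tied if the slope between them is 0. Allocation invariance forces the distributions tied with a given one to form a hyperplane. If ties are transitive, these hyperplanes are the level sets of a statistic, a situation related to that studied by Weber [23]. If they are not, we show that they come from a skew-symmetric bilinear form. This is a local counterpart of the description of polarities by Birkhoff and von Neumann [2]. Such forms were brought into utility theory by Fishburn [7], with the help of a symmetry axiom that is not assumed here. A comparable alternative between implicitly linear and quadratic functionals was derived from a different hypothesis by Chew et al. [4].

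The setting and examples occupy §2. The hyperplanes are produced in §3, and the geometric result is proved in §4. The characterization follows in §5. In §6 we apply it to tracking, coherent risk measures, and factor models.

Our results concern a scalar response whose conditional distributions are unrestricted. They take nothing away from generalized regression as a method of approximation under one fixed joint distribution. Measures built on essential suprema and infima violate our continuity assumption, and Example 5.1 shows that this assumption cannot be dropped.

**2. Measures of error and deviation.** Random variables are taken in $\mathcal L^\infty$ over an atomless probability space. By a *measure of deviation* we mean a functional $\mathcal D:\mathcal L^\infty\to[0,\infty)$ with the following properties.

(D1) $\mathcal D(Z)=0$ exactly when $Z$ is constant, and $\mathcal D(Z+C)=\mathcal D(Z)$ for constants $C$.

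(D2) $\mathcal D$ is convex.

(D3) $\mathcal D(Z)$ depends only on the law of $Z$.

(D4) $\mathcal D(Z_k)\to\mathcal D(Z)$ when the $Z_k$ are uniformly bounded and converge to $Z$ almost surely.

A *measure of error* is a functional $\mathcal E:\mathcal L^\infty\to[0,\infty)$ that vanishes exactly at 0 and satisfies (D2)–(D4). Axiom (D4) holds for every finite, lower semicontinuous convex functional on a space $\mathcal L^s$ with $1\le s<\infty$. In particular, it holds in the setting of Rockafellar et al. [22, §4].

Let $\mathcal P$ be the set of compactly supported laws on $\mathbb R$. Convergence in $\mathcal P$ will mean weak convergence with supports in a fixed bounded interval. By the use of quantile functions, (D4) amounts to continuity on $\mathcal P$. We write $\tau_t\mu$ for the translate of $\mu$ by $t$, and $\langle\psi,\mu\rangle=\int\psi\,d\mu$.

We often use the *stability of minimizers*: if finite convex functions on $\mathbb R$ converge pointwise to a finite coercive function, then their minimum values converge, and their sets of minimizers eventually lie in any neighborhood of that of the limit. The function $C\mapsto\mathcal E(Z-C)$ is coercive, because $2\mathcal E(-C/2)\le\mathcal E(Z-C)+\mathcal E(-Z)$. Hence

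$$\mathcal D(Z)=\min_C\mathcal E(Z-C),\qquad \mathcal S(Z)=\operatorname*{argmin}_C\mathcal E(Z-C)$$

define a measure of deviation and a nonempty compact interval. As in [22, Theorem 3.2], the coefficients minimize $\mathcal E(Y-c_0-\sum_jc_jX_j)$ if and only if

$$(c_1,\dots,c_n)\ \text{minimizes}\ \mathcal D\Big(Y-\sum_jc_jX_j\Big)\quad\text{and}\quad c_0\in\mathcal S\Big(Y-\sum_jc_jX_j\Big).\tag{2.1}$$

Some standard facts about subgradients will be needed. Since $\mathcal D$ is norm continuous, $\partial\mathcal D(Z)$ is nonempty. Applying (D4) to $Z\pm1_{A_k}$ with $A_k\downarrow\emptyset$ shows that its elements $\xi$ are countably additive, and so belong to $\mathcal L^1$. By (D1),

$$E\xi=0,\qquad E[\xi Z]\ge\mathcal D(Z).\tag{2.2}$$

By (D3), $Z$ maximizes $E[\xi\tilde Z]$ among the $\tilde Z$ having its law, so $\xi$ and $Z$ are comonotone. If the law $m$ of $Z$ has no atoms, it follows that $\xi=\psi(Z)$ for a nondecreasing function $\psi$, which is nonconstant by (2.2). We denote the convex set of these functions by $\Psi(m)$. It depends only on $m$, since the conjugate of $\mathcal D$ is law invariant too (see Föllmer and Schied [8, §4.5]).

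Now let $\mu,\nu\in\mathcal P$ and $0<p<1$. Let $X$ equal 1 with probability $p$ and 0 otherwise. Let $Y$ have law $\mu$ given $X=1$, and law $\nu$ given $X=0$. The set of regression slopes is

$$\mathcal C_p(\mu,\nu)=\operatorname*{argmin}_c\mathcal D(Y-cX).$$

The objective is again coercive, so this is a nonempty compact interval, and stability of minimizers applies to changes in $(p,\mu,\nu)$. Clearly

$$\mathcal C_p(\tau_s\mu,\tau_t\nu)=\mathcal C_p(\mu,\nu)+s-t,\qquad \mathcal C_{1-p}(\nu,\mu)=-\mathcal C_p(\mu,\nu).\tag{2.3}$$

When $m=p\mu+(1-p)\nu$ has no atoms, the subgradients of the objective at $c=0$ are the numbers $-p\langle\psi,\mu\rangle$ with $\psi\in\Psi(m)$. Therefore

$$\begin{aligned}0\in\mathcal C_p(\mu,\nu)&\iff\langle\psi,\mu\rangle=0\ \text{for some }\psi\in\Psi(m),\\ \mathcal C_p(\mu,\nu)\subset(0,\infty)&\iff\langle\psi,\mu\rangle>0\ \text{for all }\psi\in\Psi(m),\end{aligned}\tag{2.4}$$

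and similarly for negative slopes.

We call $\mathcal D$ *allocation invariant* if $\mathcal C_p(\mu,\nu)$ never depends on $p$. We say that $\mathcal D$ has a *sign reversal* if there are empirical laws $\mu,\nu$ of two finite samples of equal size for which one of the sets $\mathcal C_{1/2}(\mu,\nu)$, $\mathcal C_{2/3}(\mu,\nu)$ lies in $(0,\infty)$ and the other in $(-\infty,0)$. The passage from $1/2$ to $2/3$ corresponds to entering each observation of group 1 twice.

By a *loss* we mean a convex function $\ell:\mathbb R\to[0,\infty)$ that vanishes exactly at 0.

EXAMPLE 2.1 (EXPECTED LOSS). For a loss $\ell$, the error measure $E\ell(Z)$ has

$$\mathcal D_\ell(Z)=\min_CE\ell(Z-C),\qquad\mathcal S_\ell(Z)=\operatorname*{argmin}_CE\ell(Z-C).$$

The two groups are fitted separately, so $\mathcal C_p(\mu,\nu)=\mathcal S_\ell(\mu)-\mathcal S_\ell(\nu)$ for every $p$.

EXAMPLE 2.2 (PAIRWISE LOSS). For an even loss $\ell$, let $\mathcal G_\ell(Z)=E\ell(Z-Z')$ with $Z'$ an independent copy of $Z$. This deviation measure is projected, for instance, from the error measure $\mathcal G_\ell(Z)+|EZ|$. If $Y_1$ and $Y_0$ are independent with laws $\mu$ and $\nu$, then

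$$\mathcal G_\ell(Y-cX)=2p(1-p)\,E\ell(Y_1-Y_0-c)+\text{terms free of }c.$$

Thus $\mathcal C_p(\mu,\nu)=\mathcal S_\ell(Y_1-Y_0)$ for every $p$. For $\ell(x)=|x|$ this is the shift estimate of Hodges and Lehmann [11].

EXAMPLE 2.3 (SIGN REVERSAL IN MIXED QUANTILE REGRESSION). Take the mixed quantile regression of [22, Example 3.1] with levels $1/4,3/4$ and weights $1/4,3/4$. Its deviation is proportional to the mean of the top quarter of the residuals minus the mean of the bottom quarter. It has a sign reversal on the data

$$\text{group 0: }(-2,0,0,0,0,0,0,0,2),\qquad\text{group 1: }(-1,-1,-1,-1,-1,-1,3,3,3).$$

DETAIL. Let $-1<c<1$. The top quarter of the 18 residuals contains 3 observations from group 1, and the bottom quarter contains 3.5. The deviation therefore increases with $c$, and by convexity every optimal slope is at most $-1$. When group 1 is entered twice, the counts become 6 and 5.75, and every optimal slope is at least 1. □

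**3. Comparison of two groups.** For a nondegenerate compact interval $I$, let $V_I=\mathcal L^\infty(I)$, with functions extended by 0 outside $I$. Let $\Gamma_I$ be the open convex cone of elements having positive essential infimum on $I$. Let $\mathcal M_I$ consist of the probability densities in $\Gamma_I$, and put $\mathcal M=\bigcup_I\mathcal M_I$. We identify densities with laws. Every law supported in $I$ is a limit of laws in $\mathcal M_I$.

THEOREM 3.1 (THE COMMON SLOPE). *Suppose $\mathcal D$ has no sign reversal. For $\mu,\nu\in\mathcal M$, the sets $\mathcal C_p(\mu,\nu)$, $0<p<1$, have exactly one common point $c(\mu,\nu)$. The function $c$ is continuous and satisfies*

$$c(\nu,\mu)=-c(\mu,\nu),\qquad c(\tau_s\mu,\tau_t\nu)=c(\mu,\nu)+s-t.\tag{3.1}$$

*If $\mu$ and $\nu$ belong to the same $\mathcal M_I$, then $\mathcal C_p(\mu,\nu)=\{c(\mu,\nu)\}$ for every $p$.*

PROOF. We first examine how $\mathcal C_p=\mathcal C_p(\mu,\nu)$ can contain more than one point. At one optimal slope, choose a subgradient $\xi$ with $E[\xi X]=0$. It has mean 0 in both groups. The subgradient inequality shows that it is a subgradient at $Y-cX$ for *every* $c\in\mathcal C_p$. By comonotonicity there are thresholds $\theta(c)$ with $\{\xi>0\}=\{Y-cX>\theta(c)\}$ almost surely. Hence

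$$\nu\big(\theta(c),\infty\big)=P(\xi>0\mid X=0),\qquad\mu\big(\theta(c)+c,\infty\big)=P(\xi>0\mid X=1).$$

If $\xi$ vanishes identically in neither group, both probabilities lie in $(0,1)$. They then determine $\theta(c)$ and $\theta(c)+c$, so $c$ is unique. Otherwise $\xi$ vanishes in one group and takes both signs in the other. Comonotonicity then forces the former group to have the strictly shorter support. In particular, $\mathcal C_p$ is a singleton when the supports have equal length.

Next we show that any two of the sets $\mathcal C_p(\mu,\nu)$ intersect. This is so for $p=1/2$ and $p=2/3$. Otherwise a translation of $\mu$ would put the two sets strictly on opposite sides of 0, and approximation by empirical laws would give a sign reversal.

Suppose the sets are disjoint for some other pair $p,p'$. By translation and approximation, we may assume that $\mu,\nu\in\mathcal M_I$ and that the slopes for $p$ and $p'$ have strictly opposite signs. Let $L$ be the open segment in which the line through $\mu$ and $\nu$ meets $\mathcal M_I$. Call $m\in L$ *null* if $\langle\psi,\mu-\nu\rangle=0$ for some $\psi\in\Psi(m)$. Whenever $m=r\mu'+(1-r)\nu'$ with distinct $\mu',\nu'\in L$ and $0<r<1$, (2.2) and (2.4) show that $m$ is null exactly when $\mathcal C_r(\mu',\nu')=\{0\}$.

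For $m'\in L$ close to $m$, take $\mu'=m+3(m'-m)$ and $\nu'=m-3(m'-m)$. Then $m$ and $m'$ correspond to $r=1/2$ and $r=2/3$, for which the unique slopes agree. Thus being null is a locally constant property on $L$, and so a constant one. The slope between $\mu$ and $\nu$ is continuous in the allocation, so it vanishes somewhere between $p$ and $p'$. All points of $L$ are therefore null, which is a contradiction.

Compact intervals that meet in pairs have a common point $c$. To finish, it suffices to find one $p$ for which $\mathcal C_p$ is a singleton. That gives uniqueness and, by stability, continuity, while (3.1) comes from (2.3). We may suppose that $\nu$ has the strictly shorter support. If $\mathcal C_p$ is not a singleton, the subgradient above satisfies $\xi=\xi X$. For $Z=Y-cX$ we get

$$\mathcal D(Z)\le E[\xi Z]=E[\xi XZ]\le\mathcal D(Z+XZ)-\mathcal D(Z).$$

As $p\to0$, both $\mathcal D(Z)$ and $\mathcal D(Z+XZ)$ tend to $\mathcal D(\nu)>0$. The inequality is thus impossible for small $p$. □

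The next result shows that the absence of sign reversals supplies the smoothness that we did not assume. We extend $c$ to the cones $\Gamma_I$ by normalizing its arguments.

THEOREM 3.2 (A LINEAR TEST FOR THE SIGN). *Suppose $\mathcal D$ has no sign reversal, and let $m\in\mathcal M_I$. All elements of $\Psi(m)$ are positive multiples of one function $\psi_m$, and*

$$\operatorname{sign}c(\mu,m)=\operatorname{sign}\langle\psi_m,\mu\rangle\quad\text{for every }\mu\in\mathcal M\text{ supported in }I.\tag{3.2}$$

PROOF. First let $\mu\in\mathcal M_I$. For small $p$ we can write $m=p\mu+(1-p)\nu$ with $\nu\in\mathcal M_I$. The law $(\mu+m)/2$ is a mixture of $\mu$ and $m$, and also of $\mu$ and $\nu$. Applying (2.4) at that law, we see that $c(\mu,m)$ and $c(\mu,\nu)$ have the same sign. Applying it at $m$, we obtain

$$c(\mu,m)>0\iff\langle\psi,\mu\rangle>0\ \text{for all }\psi\in\Psi(m),\tag{3.3}$$

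and likewise for the negative sign. So the cone $N=\{\mu\in\Gamma_I\mid c(\mu,m)=0\}$ is the union of the kernels of the $\psi\in\Psi(m)$, intersected with $\Gamma_I$.

We claim that $N$ is convex. Suppose a mixture $\mu$ of laws $\mu_1,\mu_2\in N$ has, say, $c(\mu,m)<0$. For small $t>0$,

$$c(\tau_t\mu_1,m)>0,\qquad c(\tau_t\mu_2,m)>0,\qquad c(\tau_t\mu,m)<0.$$

Mix each of these four laws with the same small proportion of the uniform law on a large interval $I'$. The inequalities and the mixture relation persist, and all four laws now lie in $\mathcal M_{I'}$. This contradicts (3.3) for $I'$, whose right side is preserved by mixing.

If two elements of $\Psi(m)$ had different kernels, $N$ would contain neighborhoods of $m$ in two different hyperplanes. By convexity it would contain a neighborhood of $m$ in $V_I$. But the function $(1+\varepsilon x)m(x)$ is not in $N$ for small $\varepsilon>0$, since by (2.2) it has positive integral against every $\psi\in\Psi(m)$. So the elements of $\Psi(m)$ are proportional, with positive factors by (2.2). This proves (3.2) for $\mu\in\mathcal M_I$.

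Now let $\mu\in\mathcal M$ merely be supported in $I$. If $c(\mu,m)\ne0$, apply (3.2) to $(1-\varepsilon)\mu+\varepsilon m$ for small $\varepsilon$, and use $\langle\psi_m,m\rangle=0$. If $c(\mu,m)=0$, put $m'=(\mu+m)/2\in\mathcal M_I$. By (2.4), $\psi_{m'}$ annihilates $\mu$, and hence also $m$. Then $c(m',m)=-c(m,m')=0$, so $\psi_m$ annihilates $m'$, and hence also $\mu$. □

**4. Skew-symmetric forms.** By (3.1) and (3.2), each point of $\Gamma_I$ carries a linear functional, and these functionals are related by an antisymmetry of signs. We now study this situation in an arbitrary real vector space $V$.

In this section a set is called open if it meets each finite-dimensional subspace in a relatively open set. We use the following elementary fact.

(F) If linear functionals $\varphi_1,\dots,\varphi_k$ have a common zero in an open set $U$, and a linear functional $\varphi$ vanishes at all their common zeros in $U$, then $\varphi$ is a linear combination of them.

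Indeed, those zeros span the intersection of the kernels.

THEOREM 4.1 (TRANSITIVITY OR BILINEARITY). *Let $\Gamma\subset V$ be an open convex cone. For each $x\in\Gamma$ let $\psi_x$ be a nonzero linear functional, none being a negative multiple of another, and let $R_x=\{t\psi_x\mid t>0\}$. Suppose that*

$$\operatorname{sign}\psi_x(y)=-\operatorname{sign}\psi_y(x)\quad\text{for all }x,y\in\Gamma.\tag{4.1}$$

*Write $x\perp y$ when $\psi_x(y)=0$. If $\perp$ is not transitive, there is a skew-symmetric bilinear form $K$ on $V$ such that*

$$K(\cdot,x)\in R_x\quad\text{for all }x\in\Gamma.\tag{4.2}$$

*It is unique up to a positive factor.*

PROOF. By (4.1) and (F), we have $x\perp x$ and $R_{tx}=R_x$ for $t>0$. Choose $e,x_1,x_2$ with $x_1\perp e\perp x_2$ but $x_1\not\perp x_2$. Put $H=\ker\psi_e$ and $G=H\cap\Gamma$. Evaluation at $x_1$ and $x_2$ shows that $\psi_e,\psi_{x_1},\psi_{x_2}$ are linearly independent.

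*Step 1: For $x,y\in G$ we have $R_{x+y}\subset R_x+R_y$.* The point $e$ is a common zero of $\psi_x$ and $\psi_y$. At any common zero $z\in\Gamma$ we have $\psi_z(x+y)=0$, and so $\psi_{x+y}(z)=0$. By (F), $\psi_{x+y}=\alpha\psi_x+\beta\psi_y$. This settles the case $R_x=R_y$. Otherwise there is $z$ near $e$ with $\psi_x(z)=0<\psi_y(z)$. Then $\psi_z(x+y)<0$, so $\psi_{x+y}(z)>0$ and $\beta>0$. In the same way, $\alpha>0$.

*Step 2: There is a linear map $A$ on $H$ with $Ax\in R_x$ for all $x\in G$.* We adapt the classical argument behind the fundamental theorem of projective geometry; compare Billot et al. [1]. All points in this step belong to $G$.

When $R_x\ne R_y$, define $T_{yx}:R_x\to R_y$ by the condition $u+T_{yx}u\in R_{x+y}$. Its inverse is $T_{xy}$. If $R_x,R_y,R_z$ are independent, an element of $R_{x+y+z}$ has a unique expression $u+v+w$ with terms in these three rays. It also lies in $R_{x+y}+R_z$, so $u+v\in R_{x+y}$, and similarly for the other two pairs. Hence

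$$T_{zy}T_{yx}=T_{zx}.\tag{4.3}$$

This identity also holds for three distinct coplanar rays, because each of the three maps factors through a fixed point whose ray is outside their plane.

Fix $u_0\in R_e$. If $R_x\ne R_e$, put $Ax=T_{xe}u_0$. If $R_y=R_e$, put $Ay=T_{yx}Ax$ for any $x$ with $R_x\ne R_e$. Two choices of $x$ with different rays give the same value by (4.3), and two with the same ray can be compared with a third. We now have $Ay=T_{yx}Ax$ whenever $R_x\ne R_y$.

For such $x,y$, choose $z$ with $R_z$ outside the plane of $R_x$ and $R_y$. The decomposition above shows that $Ax+Ay+Az\in R_{x+y+z}$. Therefore $Ax+Ay=T_{x+y,z}Az=A(x+y)$. If instead $R_x=R_y$, choose $z$ with a different ray. Then

$$A(x+y)+Az=A(x+y+z)=A(x+z)+Ay=Ax+Az+Ay.$$

Thus $A$ is additive on $G$. The ratio of $A(tx)$ to $Ax$ is a positive additive function of $t>0$, so it equals $t$. Consequently $A$ extends linearly to $H=G-G$.

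*Step 3: Relation (4.2) holds on a nonempty open set.* We have $(Ax)(x)=0$ on $G$, and hence on $H$. Because $H$ has codimension 1, there is a skew-symmetric form $K$ on $V$ with $K(v,x)=(Ax)(v)$ for $v\in V$ and $x\in H$. Its rank is at least 3.

For each $y\in\Gamma$, (4.1) shows that $K(\cdot,y)$ and $\psi_y$ have the same signs on $G$. The points $y\in\Gamma$ for which $K(\cdot,y)$ takes both signs on $G$ form an open set $U$. It contains $x_1$, since $\psi_{x_1}$ vanishes at $x_1\in G$ but not on all of $H$. For $y\in U\setminus H$, fact (F) in the space $H$ gives $K(\cdot,y)=\lambda\psi_y$ on $H$, with $\lambda>0$. Both sides vanish at $y$, so they agree on $V$.

*Step 4: Relation (4.2) holds everywhere.* Let $W$ be the largest open subset of $\Gamma$ on which it holds. For every $y\in\Gamma$, the functionals $K(\cdot,y)$ and $\psi_y$ have the same signs on $W$, by (4.1). In particular, $K(\cdot,y)\ne0$. We claim that

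$$x\in W,\quad y\in\Gamma,\quad K(x,y)=0\quad\Longrightarrow\quad y\in W.\tag{4.4}$$

Indeed, $K(\cdot,y)$ has strictly opposite signs at the ends of some segment in $W$. The points $y'\in\Gamma$ sharing this property, for that segment, form an open set. For each of them $K(\cdot,y')$ has a zero in $W$, so $K(\cdot,y')\in R_{y'}$ by (F).

Now let $y\in\Gamma$ be a limit, along a line, of points $y'\in W$. The kernel of $K(\cdot,y)$ contains $y$, so it is spanned by its points in $\Gamma$. Since $K$ has rank at least 3, one such point $z$ has $K(\cdot,z)$ independent of $K(\cdot,y)$. Choose $v$ with $K(v,z)=0\ne K(v,y)$, and put

$$w=y-\frac{K(y,y')}{K(v,y')}\,v.$$

For $y'$ close to $y$ we have $w\in\Gamma$ and $K(y',w)=K(w,z)=K(z,y)=0$. Three applications of (4.4) give $y\in W$. So $W$ is both open and closed in every segment of $\Gamma$, and $W=\Gamma$.

Finally, if $K'$ also satisfies (4.2), write $K'(\cdot,x)=\lambda(x)K(\cdot,x)$. Additivity gives $\lambda(x)=\lambda(x+y)=\lambda(y)$ whenever $R_x\ne R_y$. Hence $\lambda$ is constant. □

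**5. Characterization of allocation invariance.** We say that $\mathcal D$ is of *expected-loss type* if $\mathcal D=h\circ\mathcal D_\ell$ for a loss $\ell$, and of *pairwise type* if $\mathcal D=h\circ\mathcal G_\ell$ for an even loss $\ell$. In both cases $h$ is an increasing homeomorphism of $[0,\infty)$, so it has no effect on regression.

THEOREM 5.1 (THE DICHOTOMY). *For a measure of deviation $\mathcal D$ satisfying* (D1)–(D4), *the following are equivalent.*

(a) *$\mathcal D$ has no sign reversal.*

(b) *$\mathcal D$ is allocation invariant.*

(c) *$\mathcal D$ is of expected-loss type or of pairwise type.*

*If these conditions hold and the relation $c(\mu,\nu)=0$ is transitive on every $\mathcal M_I$, then $\mathcal D$ is of expected-loss type.*

PROOF. Examples 2.1 and 2.2 show that (c) implies (b), and (b) obviously implies (a). Assume (a), and write $\mu\perp\nu$ for $c(\mu,\nu)=0$. We will construct a convex $\ell$ with minimum value 0 such that one of the functionals $\mathcal D_0=\mathcal D_\ell$ or $\mathcal D_0=\mathcal G_\ell$ has this property:

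$$\text{if $Z$ has law $m\in\mathcal M$, a positive multiple of $\psi_m(Z)$ belongs to $\partial\mathcal D_0(Z)$.}\tag{5.1}$$

We then recover $\mathcal D$ from (5.1).

*Step 1: The transitive case.* Suppose $\perp$ is transitive on $\mathcal M$. Let $m_0$ be uniform on $[-1,1]$, and put $T(\mu)=c(\mu,m_0)$. By (3.1) and transitivity, $c(\mu,\nu)=T(\mu)-T(\nu)$.

For each integer $j\ge2$, the continuous function $T$ takes both signs on $\mathcal M_{[-j,j]}$, so it vanishes at some $m_j$ in that set. By (3.2), $\langle\psi_{m_j},\mu\rangle$ has the sign of $T(\mu)$ for all $\mu\in\mathcal M$ supported in $[-j,j]$. By (F), the functions $\psi_{m_j}$ can be scaled so that each extends the preceding one. They define a finite nondecreasing function $\psi$ on $\mathbb R$, taking both signs, with

$$\operatorname{sign}T(\mu)=\operatorname{sign}\langle\psi,\mu\rangle\quad\text{for all }\mu\in\mathcal M.\tag{5.2}$$

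Translating (5.2) and comparing it with (3.2), we see that $\psi_m$ is a positive multiple of $\psi(\cdot-T(m))$ on the support of $m$.

Let $\ell$ be the primitive of $\psi$ with minimum value 0. It is convex and coercive. For $Z$ with law $m$, the variable $\xi=\psi(Z-T(m))$ has mean 0. Hence, for all $W$ and $C$,

$$E\ell(W-C)\ge E\ell(Z-T(m))+E[\xi(W-Z)].$$

This gives (5.1) for $\mathcal D_0=\mathcal D_\ell$.

*Step 2: A global form in the intransitive case.* In Steps 2–4 we suppose that $\perp$ is not transitive on $\mathcal M$. There are then $\mu\perp\nu\perp\rho$ with $c(\rho,\mu)>0$. Move $\mu$ slightly to the right and $\rho$ slightly to the left, and then approximate. For every sufficiently large $I$, we obtain laws $\mu,\nu,\rho\in\mathcal M_I$ with

$$c(\mu,\nu)>0,\qquad c(\nu,\rho)>0,\qquad c(\rho,\mu)>0.$$

Some proper mixture $\eta$ of $\mu$ and $\rho$ has $\eta\perp\nu$. If $\perp$ were transitive on $\mathcal M_I$, then $\psi_\eta$ and $\psi_\nu$ would have the same kernel. Being nondecreasing, they would be positive multiples of each other, and so $c(\mu,\eta)>0$. But $\langle\psi_\mu,\eta\rangle>0$, which says that $c(\eta,\mu)>0$. Thus $\perp$ is not transitive on $\mathcal M_I$. This also shows that the hypothesis in the last assertion of the theorem places us in Step 1.

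Theorem 4.1 now supplies a form $K_I$ on $V_I$. We check that it remains valid on any interval $J$ in the interior of $I$. Let $\mu,\nu\in\mathcal M_J$ with $c(\mu,\nu)>0$. By approximating a right translate of $\mu$, choose $\eta\in\mathcal M_I$ with $c(\mu,\eta)<0$. For small $\varepsilon>0$, (3.2) gives

$$K_I(\mu,\nu+\varepsilon\eta)>0>K_I(\mu,\eta),$$

so $K_I(\mu,\nu)>0$. By skew symmetry, the negative signs agree too. Every zero of $\psi_\nu$ in $\Gamma_J$ lies on a segment along which $\psi_\nu$ changes sign, so it is a zero of $K_I(\cdot,\nu)$. Hence $K_I(\cdot,\nu)$ is a positive multiple of $\psi_\nu$ on $V_J$.

By the uniqueness in Theorem 4.1, the forms for $I=[-j,j]$ can be scaled to agree with one another. They define a skew-symmetric form $K$ on $V=\bigcup_IV_I$, unique up to a positive factor, such that

$$K(\cdot,m)\text{ is a positive multiple of }\psi_m\text{ on }V_J\quad\text{for all }J\text{ and all }m\in\mathcal M_J.\tag{5.3}$$

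Since $\Gamma_I$ spans $V_I$, we can write $K(f,g)=\int f\cdot Ag\,dx$ for $f,g\in V$, where $Ag$ is locally integrable. If $g\ge0$, then $Ag$ is nondecreasing, because $A(g+\varepsilon1_I)$ is nondecreasing on $I$ for all large $I$ and all $\varepsilon>0$. On each $V_I$ the form is separately continuous, and therefore bounded.

*Step 3: The form is translation invariant.* By (3.1) and uniqueness, $K(\tau_tf,\tau_tg)=\chi(t)K(f,g)$, where $\chi>0$ and $\chi(s+t)=\chi(s)\chi(t)$. The boundedness just noted makes $\chi$ locally bounded, so $\chi(t)=e^{at}$ for some $a$. We show that $a=0$.

Consider the Pfaffian

$$K(v_0,v_1)K(v_2,v_3)-K(v_0,v_2)K(v_1,v_3)+K(v_0,v_3)K(v_1,v_2).$$

It is nonzero if $v_1,v_2,v_3$ lie in one $\mathcal M_I$ with $v_2\perp v_1\perp v_3$ and $v_2\not\perp v_3$, and if $K(v_0,v_1)\ne0$. In each argument it is integration against a locally integrable function. Keeping it nonzero, we can therefore replace $v_1,v_2,v_3$ in turn by nonnegative smooth functions of compact support. We can then replace $v_0$ by an element of $\Gamma_I$, where the interior of $I$ contains those supports. Normalize the total mass to 1.

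Let $B_0,\dots,B_3$ be events partitioning the probability space, and let $Y$ have subdensity $v_i$ on $B_i$. Define a convex function on $\mathbb R^4$ by

$$F(t)=\mathcal D\Big(Y+\sum_it_i1_{B_i}\Big).$$

For $t$ near 0, the argument has law $\sum_i\tau_{t_i}v_i\in\mathcal M$. By Theorem 3.2 and (5.3), every subgradient of $F$ at $t$ is a positive multiple of the vector $\omega(t)$ given by

$$\omega_i(t)=\sum_jk_{ij}(t),\qquad k_{ij}(t)=K(\tau_{t_i}v_i,\tau_{t_j}v_j)=e^{at_j}K(\tau_{t_i-t_j}v_i,v_j).$$

The functions $k_{ij}$ are smooth for $i\ge1$, and hence for all $i$ by skew symmetry. The matrix $(k_{ij})$ is nonsingular near 0, so $\omega\ne0$ there. For $i\ne j$,

$$\partial_j\omega_i-\partial_i\omega_j=(\partial_i+\partial_j)k_{ij}=a\,k_{ij}.\tag{5.4}$$

Near 0, the boundary of the convex set $\{F\le F(0)\}$ has the unique normal direction $\omega$ at each point. It is thus locally the graph of a differentiable convex function whose gradient is a smooth function of the point on the graph. So it is a smooth hypersurface. The 1-form $\sum_i\omega_i\,dt_i$ vanishes on it, and hence so does its exterior derivative. By (5.4), the bilinear form with matrix $(a\,k_{ij}(0))$ vanishes on a three-dimensional subspace of $\mathbb R^4$. This is impossible for a nonsingular matrix, so $a=0$.

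*Step 4: The pairwise loss.* By the Schwartz kernel theorem (Hörmander [13, §5.2]), a separately continuous, translation-invariant bilinear form on test functions is given by convolution with a distribution. Thus $A\varphi=k*\varphi$ for test functions $\varphi$. Since $A\varphi$ is nondecreasing when $\varphi\ge0$, the derivative $k'$ is a positive measure, and $k$ is a finite nondecreasing function. Skew symmetry lets us take $k$ odd. For $m\in\mathcal M$,

$$K(\varphi,m)=-K(m,\varphi)=-\int m\,(k*\varphi)\,dx=\int\varphi\,(k*m)\,dx.$$

So $\psi_m$ is a positive multiple of $k*m$ on the support of $m$.

Put $\ell(x)=\int_0^xk$. Let $Z$ have law $m$, and let $(W',Z')$ be an independent copy of $(W,Z)$. Convexity of $\ell$ and oddness of $k$ give

$$E\ell(W-W')\ge E\ell(Z-Z')+2E[(k*m)(Z)\,(W-Z)].$$

This is (5.1) for $\mathcal D_0=\mathcal G_\ell$.

*Step 5: Recovery of $\mathcal D$ in both cases.* The laws in $\mathcal M$ are those whose quantile functions are bi-Lipschitz, and these quantile functions form a convex cone. Take two such laws with the same deviation $d$, and realize them by comonotone variables $Z_0,Z_1$. For $0\le t\le1$, put $Z_t=(1-t)Z_0+tZ_1$ and $W_t=Z_t/\gamma(Z_t)$, where $\gamma$ is the gauge of $\{\mathcal D\le d\}$. This is a Lipschitz path from $Z_0$ to $Z_1$ in their linear span. Its laws lie in $\mathcal M$, and $\mathcal D(W_t)=d$.

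For $\xi\in\partial\mathcal D(W_t)$, the function $s\mapsto E[\xi W_s]$ has a maximum at $t$. Its derivative therefore vanishes at any interior $t$ where the path is differentiable. At such $t$, Theorem 3.2 and (5.1) give

$$\mathcal D_0(W_s)-\mathcal D_0(W_t)\ge-o(|s-t|).$$

The Lipschitz function $t\mapsto\mathcal D_0(W_t)$ thus has derivative 0 almost everywhere, and $\mathcal D_0(Z_0)=\mathcal D_0(Z_1)$.

It follows that on $\mathcal M$ the value of $\mathcal D_0$ is a function of the value of $\mathcal D$. Fix $Z$ with law in $\mathcal M$. Both $\mathcal D(\lambda Z)$ and $\mathcal D_0(\lambda Z)$ are convex in $\lambda\ge0$ and vanish at 0, and both are strictly increasing by (2.2) and (5.1). Hence $\mathcal D=h\circ\mathcal D_0$ on $\mathcal M$ for an increasing homeomorphism $h$ of $[0,\infty)$. Both sides are continuous on $\mathcal P$, so the identity holds everywhere.

If $\ell$ vanished on a nondegenerate interval, $\mathcal D_0$ would vanish at some nonconstant variable, contrary to (D1). So $\ell$ has a single zero. In the pairwise case that zero is 0. In the transitive case we can move it to 0 without changing $\mathcal D_\ell$. □

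EXAMPLE 5.1 (NEED FOR CONTINUITY). The functional $EZ-\inf Z$ satisfies (D1)–(D3). For every $p$, its slope is the difference between the essential infima of the two groups. It is of neither type, since it violates (D4).

**6. Application to tracking and risk tuning.** Axioms (D1)–(D4) remain in force. We first identify what distinguishes the expected-loss family. In a *three-group model*, a separate constant is fitted to each of three groups by minimizing the deviation of the residual. The differences between these constants are called contrasts.

THEOREM 6.1 (SLOPES AS DIFFERENCES). *The following are equivalent.*

(a) *$\mathcal D$ is of expected-loss type.*

(b) *There is a function $T:\mathcal P\to\mathbb R$ such that $T(\mu)-T(\nu)\in\mathcal C_p(\mu,\nu)$ for all $\mu,\nu,p$.*

(c) *In every three-group model, each optimal contrast between two groups remains optimal when the third group is deleted.*

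PROOF. Under (a) the groups are fitted separately, which gives (b) and (c). Under (b) there is no sign reversal and $c(\mu,\nu)=T(\mu)-T(\nu)$, so the last assertion of Theorem 5.1 gives (a).

Assume (c), and take groups with laws $\mu,\nu,\nu$ and probabilities $1/2,1/4,1/4$. By symmetry and convexity, the minimum is unchanged if the last two constants are required to be equal. Each element of $\mathcal C_{1/2}(\mu,\nu)$ is therefore an optimal contrast between the first two groups, and by (c) it belongs to $\mathcal C_{2/3}(\mu,\nu)$. So there is no sign reversal. For three laws in $\mathcal M_I$, the contrasts of an optimal fit must be the three values of $c$. Thus $c(\mu,\nu)+c(\nu,\rho)=c(\mu,\rho)$, and Theorem 5.1 again gives (a). □

We say that $\mathcal E$ *tracks its statistic* if coefficients $c_0,\dots,c_n$ solve the regression problem whenever $c_0+\sum_jc_jX_j$ belongs almost surely to the statistic of the conditional law of $Y$ given $X_1,\dots,X_n$. The sufficiency in the next result is the known tracking property of expected losses [19].

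THEOREM 6.2 (CONVERSE OF THE REGRESSION THEOREM). *For a measure of error $\mathcal E$ as in §2, the following are equivalent.*

(a) *$\mathcal E$ tracks its statistic for all bounded responses and regressors.*

(b) *$\mathcal E$ tracks its statistic for all bounded responses and a single binary regressor.*

(c) *There are a loss $\ell$ and an increasing homeomorphism $h$ with $\mathcal D=h\circ\mathcal D_\ell$ and $\mathcal S=\mathcal S_\ell$.*

*In that case every linear regression problem for $\mathcal E$ with bounded variables has exactly the same solutions as the one for $E\ell(\cdot)$.*

PROOF. Under (c), the solution sets coincide by (2.1), and conditioning on the regressors gives (a). Clearly (a) implies (b).

Assume (b). Any selection $T(\mu)\in\mathcal S(\mu)$ satisfies Theorem 6.1(b), so $\mathcal D=h\circ\mathcal D_\ell$. Taking $\nu=\delta_0$, we find

$$\mathcal S(\mu)\subset\mathcal C_p(\mu,\delta_0)=\mathcal S_\ell(\mu)\quad\text{for every }\mu\in\mathcal P.$$

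Conversely, let $s\in\mathcal S_\ell(\mu)$ and $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_s$. Then $\mathcal S_\ell(\mu_\varepsilon)=\{s\}$, and hence $\mathcal S(\mu_\varepsilon)=\{s\}$. Stability of minimizers gives $s\in\mathcal S(\mu)$. □

In the positively homogeneous setting of [22], the possibilities reduce to a short list. Write $x_+=\max\{0,x\}$ and $x_-=\max\{0,-x\}$.

THEOREM 6.3 (HOMOGENEOUS MEASURES). *A positively homogeneous measure of deviation is allocation invariant if and only if, for some $a,b>0$ and $1\le q<\infty$,*

$$\mathcal D(Z)=\min_C\|a(Z-C)_++b(Z-C)_-\|_q\qquad\text{or}\qquad\mathcal D(Z)=a\|Z-Z'\|_q.\tag{6.1}$$

*The two families have only the multiples of standard deviation in common.*

PROOF. Sufficiency comes from Examples 2.1 and 2.2. For necessity, write $\mathcal D=h\circ\mathcal D_0$ as in Theorem 5.1. If $P(B)=\varepsilon\to0$ and $x\ne0$, then

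$$\mathcal D_0(x1_B)\sim\kappa\,\varepsilon\,\ell(x),\tag{6.2}$$

with $\kappa=1$ for $\mathcal D_\ell$ and $\kappa=2$ for $\mathcal G_\ell$. For $\mathcal G_\ell$ this is immediate. For $\mathcal D_\ell$, the choice $C=0$ gives the upper bound, and the lower bound holds because the minimizing constants tend to 0.

By homogeneity, for each $\lambda>0$ there is a function $G_\lambda$ with $\mathcal D_0(\lambda Z)=G_\lambda(\mathcal D_0(Z))$. The left side of (6.2) is continuous in $\varepsilon$, so

$$\lim_{t\downarrow0}G_\lambda(t)/t=\ell(\lambda x)/\ell(x).$$

This ratio is therefore independent of $x$. It is continuous and multiplicative in $\lambda$, so it equals $\lambda^q$, with $q\ge1$ by convexity. Thus $\ell(x)=(ax_++bx_-)^q$, and homogeneity makes $h(t)$ a multiple of $t^{1/q}$.

If a measure belongs to both families, (6.2) shows that the exponents agree and that $E|Z-Z'|^q=2\min_CE|Z-C|^q$ for all $Z$. Taking $Z=\pm1$ with equal probabilities gives $2^{q-1}=2$, so $q=2$. □

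Risk tuning starts from a risk measure $\mathcal R(Z)=-EZ+\mathcal D(Z)$ and performs regression with its deviation measure (Rockafellar et al. [21, 22]). Here $\mathcal R$ is *averse* if $\mathcal R(Z)>-EZ$ for nonconstant $Z$. It is *coherent* if it is convex, positively homogeneous, and nonincreasing, with $\mathcal R(Z+C)=\mathcal R(Z)-C$. We write $\mathrm{CVaR}_\alpha(Z)$ for minus the mean of the lower $\alpha$-tail of $Z$.

COROLLARY 6.1 (COHERENT RISK TUNING). *Let $\mathcal R$ be a coherent, averse, law-invariant risk measure on $\mathcal L^\infty$ that is continuous under bounded convergence. The regression tuned to $\mathcal R$ has no sign reversal if and only if, for some $0<\lambda\le1$ and $0<\alpha<1$,*

$$\mathcal R(Z)=-(1-\lambda)EZ+\lambda\,\mathrm{CVaR}_\alpha(Z)\qquad\text{or}\qquad\mathcal R(Z)=-EZ+\tfrac\lambda2E|Z-Z'|.$$

PROOF. Monotonicity gives $\mathcal D(1_B)\le P(B)$. By (6.2), this forces $q=1$ in (6.1), with $a\le1$ in the first family and $a\le1/2$ in the second. For $q=1$ the first deviation is $a\,\mathrm{CVaR}_\alpha(Z-EZ)$ with $\alpha=a/(a+b)$; see [22, Example 2.4]. Conversely, both displayed risk measures have deviations of the form (6.1). □

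The first family in this corollary also appears in the characterization of coherent Bayes risks by Embrechts et al. [6], where a minimized expected loss is part of the hypothesis.

As a function of $\varepsilon=P(B)$, the value $\mathcal R(-1_B)$ is piecewise linear with one kink in the first family, and quadratic in the second. A mixture of CVaR at $r$ distinct levels in $(0,1)$ gives $r$ kinks. So *every* mixed quantile regression with $r\ge2$ has a sign reversal. The same is true of superquantile regression, whose risk measure $\alpha^{-1}\int_0^\alpha\mathrm{CVaR}_\beta\,d\beta$ gives $(\varepsilon/\alpha)(1+\log(\alpha/\varepsilon))$ for $\varepsilon\le\alpha$. By (2.1), no other error measure projecting to the same deviation can remove the reversal.

Finally, in the factor models of [22, §5], each asset is regressed separately, and the loadings of a portfolio are obtained by averaging. We can say exactly when this reproduces a regression of the portfolio itself.

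COROLLARY 6.2 (AGGREGATION OF FACTOR LOADINGS). *The following property holds if and only if $\mathcal D$ is an increasing function of the variance. Whenever $c_1,\dots,c_k$ are optimal slopes of bounded returns $r_1,\dots,r_k$ on one binary factor, and the weights $x_i\ge0$ add to 1, the number $\sum_ix_ic_i$ is an optimal slope for $\sum_ix_ir_i$.*

PROOF. Least-squares slopes are linear in the response, which gives sufficiency. Conversely, let $c\in\mathcal C_p(\mu,\nu)$. Take $r_1,r_2,\dots$ conditionally independent given $X$, each with the conditional laws $\mu$ and $\nu$. By hypothesis, $c$ is optimal for every average $(r_1+\cdots+r_k)/k$. These averages converge boundedly to $E[r_1\mid X]$, so $c$ is the difference of the means of $\mu$ and $\nu$. We are therefore in Step 1 of the proof of Theorem 5.1, with $T$ equal to the mean. By (5.2) and (F), $\psi(x)$ is a positive multiple of $x$, and $\mathcal D_\ell$ is a multiple of the variance. □
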